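# Locality Sensitive Hashing in $n^{o(1)}$ Time from Partial Sums of Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Euclidean locality-sensitive hashing (LSH) normally reads the whole input vector. FastLSH reads a random sample of the coordinates, but it misses differences that are concentrated in a few of them. We show that sampling can be made to work in the worst case when each vector comes with its binary tree of partial sums of squares, the usual data structure for length-squared sampling. On the unit ball of $\mathbb R^n$, we construct a data-independent random map that preserves any given distance of at least $r$ within a factor $1\pm\varepsilon$, with probability $1-\delta$. Its expected evaluation time on a real RAM is
$$\exp\!\big(O((\log\log n)^{3/2}/\sqrt\varepsilon)\big)\cdot r^{-2}\log(2/\delta).$$
For any fixed search radius, the collision probabilities of E2LSH and the optimal hashing-based time–space trade-off can therefore be approached with $n^{o(1)}$ dependence on the dimension. Length-squared samples and coordinate queries alone do not suffice: hashing then needs $\Omega(\sqrt n)$ accesses. The method also yields exact correlated sampling of $L$-bit strings from prefix probabilities, within any fixed additive error of the optimal worst-case agreement, in time quasi-polynomial in $L$. The results are asymptotic, and the constants are large.

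## 1. Introduction

Approximate nearest neighbor (ANN) search among $N$ points of $\mathbb R^n$ has two costs, one growing with $N$ and one with $n$. LSH makes the first sublinear (Indyk & Motwani, 1998). Its standard Euclidean form is E2LSH (Datar et al., 2004), and the best trade-off between time and space for hashing-based indexes is known (Andoni et al., 2017).

The second cost has remained at least linear. Fast Johnson–Lindenstrauss transforms flatten a vector and then sample it (Ailon & Chazelle, 2009). Similar transforms speed up hashing (Dasgupta et al., 2011) and random features (Mahabadi et al., 2026). All of them read the entire input. Rejection-based MinHash can be faster, but only on dense vectors (Shrivastava, 2016). Herold et al. (2025) answer ANN queries from $\tilde O(N)$ coordinates of the query and show that $\Omega(N)$ can be necessary, so sublinearity in $N$ is lost.

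Tan et al. (2023) proposed FastLSH, which applies E2LSH to $m\ll n$ uniformly sampled coordinates. Their goal was to keep the guarantee of E2LSH at a cost almost independent of $n$. Their analysis lets $m$ grow for a fixed pair of vectors, and it is not uniform over pairs. For example, $e_1$ and $-e_1$ collide with probability at least $1-m/n$. Every scheme that only reads coordinates has this defect, so some further access to the vector is needed.

We use the *sum tree*, which gives the sum of $x_i^2$ over each dyadic range of coordinates. It is the data structure behind quantum and quantum-inspired linear algebra (Kerenidis & Prakash, 2017; Tang, 2019). Building it from a plain array takes linear time, but it is often already present:

- A changing vector maintains it in $O(\log n)$ time per update, however many hash functions are drawn later.
- One array of prefix sums of squares provides it for every window of a signal.
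- A sorted array provides it, by binary search, for the indicator vector of a set.
- An autoregressive model provides it for the square roots of its string probabilities. Here $n$ is exponentially large.

It is known that such access allows two vectors to be compared quickly, by sampling from one and querying the other (Canonne & Rubinfeld, 2014; Tang, 2019). For search, this gives only a linear scan. A hash function must process each vector alone.

**Our Contribution:** We construct TreeLSH, a data-independent scheme for vectors in the unit ball with sum-tree access. For fixed radius and accuracy, it approximates the collision probabilities of E2LSH in expected time $(\log n)^{O(\sqrt{\log\log n})}$ (Theorem 4.5 and Corollary 4.6). It attains every point strictly inside the trade-off of Andoni et al. (Theorem 4.7). To our knowledge, no worst-case LSH or distance-preserving sketch with $n^{o(1)}$ evaluation time was known in this model. Together with the lower bounds of Theorem 4.8, we obtain the following picture for fixed parameters.

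| Access to the vector | Calls per hash value |
|---|---|
| Coordinates | $\Theta(n)$ |
| Coordinates and length-squared samples | $\Omega(\sqrt n)$ |
| Sum tree | between $\Omega(\log n)$ and $(\log n)^{O(\sqrt{\log\log n})}$ |

We also obtain MinHash-type correlated sampling from partial sums (Theorem 5.1). With additive error, the sketch extends to $l_p$ for $0<p<2$, the range that Tan et al. left open (Theorem 5.2).

The new ingredient is a nonlinear near-isometry that flattens every vector and can be evaluated locally. It draws on two earlier ideas. One is the dyadic decomposition used for private counting (Dwork et al., 2010; Chan et al., 2011). The other is smooth rounding analyzed in Hellinger distance (Kindler et al., 2008; Barak et al., 2008). Bun et al. (2023) study other links between privacy and correlated sampling. Our sampling step is a tree estimator in the style of Knuth (1975), with a moment bound familiar from percolation on trees (Lyons, 1992).

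## 2. Preliminaries

After padding with zeros, let $n=2^L$ with $L\ge2$. We identify coordinates with strings $i=i_1\cdots i_L\in\{0,1\}^L$. Unmarked norms are Euclidean.

### 2.1. Locality Sensitive Hashing

**Definition 2.1.** In the *$(c,R)$-NN problem*, a query is promised to lie within distance $R$ of some data point. An index must identify a data point within distance $cR$ of it, with probability at least $2/3$.

**Definition 2.2.** A random function $h$ is *$(R,cR,p_1,p_2)$-sensitive* on a set if pairs at distance at most $R$ collide with probability at least $p_1$, and pairs at distance at least $cR$ collide with probability at most $p_2$.

### 2.2. Hashing and Search under the $l_2$ Norm

E2LSH maps $x$ to $\lfloor(\langle g,x\rangle+\xi)/w\rfloor$, where $g$ is a standard Gaussian vector and $\xi$ is uniform in $[0,w]$. Its collision probability $P(s)$ is a continuous decreasing function of the distance $s$ (Datar et al., 2004).

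**Fact 2.3** (Andoni et al., 2017). Let $c>1$ and $\rho_q,\rho_u\ge0$ satisfy
$$c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}\ \ge\ \sqrt{2c^2-1}.\tag{1}$$
Then $(c,R)$-NN for $N$ points of $\mathbb R^k$ can be solved with space $N^{1+\rho_u+o(1)}+O(kN)$ and query time $N^{\rho_q+o(1)}+kN^{o(1)}$.

### 2.3. Access to the Vectors

For a nonnegative vector $a$ and a prefix $u$, let $a(u)$ be the sum of $a_i$ over the strings $i$ that extend $u$. We consider three kinds of access to a vector $x$.

- *Coordinate access* returns a chosen entry $x_i$.
- *Sample-and-query access* can also return $\|x\|$, or a fresh random index $i$ drawn with probability $x_i^2/\|x\|^2$.
- *Sum-tree access* returns a chosen entry $x_i$, or the sum of $x_i^2$ over the extensions of a chosen prefix.

Sum-tree access simulates a sample with $O(L)$ calls.

Time is measured on a real RAM. An oracle call, an elementary function, and a lookup in a shared table of independent random numbers each cost one unit. Section 3.2 stores this table explicitly for ANN search.

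### 2.4. Hellinger Distance and Dyadic Intervals

The squared Hellinger distance between probability vectors is $H(a,b)=1-\sum_i\sqrt{a_ib_i}$. Their total variation distance is at most $\sqrt{2H(a,b)}$.

Let $J=\lfloor\log_2L\rfloor+1$. For $1\le t\le L$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared.

**Fact 2.4.** Iterating $t\mapsto t^-$ reaches $0$ in at most $J$ steps. Every integer lies in at most $J$ of the intervals $(t^-,t]$, $1\le t\le L$.

The second statement holds because the intervals have at most $J$ different lengths, and intervals of equal length are disjoint.

## 3. Fast LSH via Lifting and Sampling

### 3.1. The TreeLSH Function Family

We would like to visit each node of the sum tree with probability close to its mass. However, the sample must be the same for all vectors, and different vectors have different masses. We therefore make many copies of each coordinate, each labeled by a guess of the masses of its ancestors. A copy is sampled according to its label. A vector spreads each entry over the copies whose labels are nearly correct.

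Fix $\varepsilon\in(0,1]$ and put
$$\Delta=\pi\sqrt{2J/\varepsilon},\qquad M=e^{J\Delta}=\exp\!\big(O((\log\log n)^{3/2}/\sqrt\varepsilon)\big).\tag{2}$$

**The universal tree.** A node at level $t\le L$ is a sequence $v=(i_1,z_1,\dots,i_t,z_t)$ with $i_j\in\{0,1\}$ and $z_j\in\mathbb Z$. Its parent omits the last pair. Define
$$Z_0=0,\qquad Z_j=Z_{j^-}+\Delta z_j,\qquad q(v)=\exp\!\Big(-\max_{0\le j\le t}Z_j\Big).\tag{3}$$
The function $q$ equals $1$ at the root, is nonincreasing along paths, and does not depend on any input. We write a leaf as $\ell=(i,z)$.

**Step 1: lifting.** For $\theta\in\mathbb R$ and an integer $k$, let
$$\phi_k(\theta)=\begin{cases}\cos\!\big(\tfrac\pi2(\theta/\Delta-k)\big)&\text{if }|\theta/\Delta-k|<1,\\0&\text{otherwise.}\end{cases}$$
Between consecutive multiples of $\Delta$, the vector $\phi(\theta)=(\phi_k(\theta))_k$ traces a quarter circle. It is thus a unit vector with at most two nonzero entries, and
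$$\|\phi(\theta)-\phi(\theta')\|\le\frac{\pi}{2\Delta}|\theta-\theta'|.\tag{4}$$

Given a probability vector $a$, assign masses along each path $v_0,v_1,\dots,v_L$ as follows. Start with $\tilde a(v_0)=A_0=1$, and set
$$A_t=\tilde a(v_{t-1})\,\frac{a(i_1\cdots i_t)}{a(i_1\cdots i_{t-1})},\qquad \theta_t=\ln\frac{A_{t^-}}{A_t},\qquad \tilde a(v_t)=A_t\,\phi_{z_t}(\theta_t)^2.\tag{5}$$
Once a mass is zero, all later masses on the path are zero. A node of positive mass is *live*. Each node has at most four live children.

Equation (5) describes a random process that alternately draws the next bit from $a$ and rounds $\theta_t/\Delta$ to an integer. We call $(v_{t-1},i_t)$ a *half-node* of level $t$; the process reaches it with probability $A_t$. The root serves as the half-node of level $0$. Note that $A_t$ includes the probabilities of the earlier roundings.

Summing successively over $z_t,\dots,z_1$ shows that the level-$t$ nodes with bit string $u$ have total mass $a(u)$. In particular,
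$$\tilde a(i,z)=a_i\,\nu_a(z\mid i),$$
where $\nu_a(\cdot\mid i)$ is a probability distribution whenever $a_i>0$.

For $x\ne0$, take $a_i=x_i^2/\|x\|^2$ and define the *lift* of $x$ by
$$\tilde x(i,z)=x_i\sqrt{\nu_a(z\mid i)}.$$
This is zero when $x_i=0$, and the zero vector lifts to zero. Clearly $\|\tilde x\|=\|x\|$.

**Step 2: sampling.** Declare each non-root node $v$ *open* independently, with probability $q(v)/q(\mathrm{parent}(v))$. The root is always open. A node is *sampled* if it and all its ancestors are open, which has probability $q(v)$.

Take $K$ independent copies of this experiment, shared by all vectors. The sketch of $x$ has entries
$$S(x)_{j,\ell}=\frac{\tilde x(\ell)}{\sqrt{K\,q(\ell)}}\cdot\mathbf 1[\ell\text{ is sampled in copy }j].\tag{6}$$
Its nonzero entries are found by depth-first search through the nodes that are both live and sampled. With the values $A_t$ and $Z_t$ kept on the stack, each visited node costs $O(1)$ operations.

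**Step 3: projection.** Attach an independent standard Gaussian $g_{j,\ell}$ to each pair $(j,\ell)$, and output
$$h(x)=\left\lfloor\frac{\langle g,S(x)\rangle+\xi}{w}\right\rfloor.\tag{7}$$

### 3.2. ANN Search Using TreeLSH

For search, attach to each pair $(j,\ell)$ a vector with $k=O(\log N)$ independent $\mathcal N(0,1/k)$ entries. These vectors are the columns of a Gaussian matrix that maps $S(x)$ into $\mathbb R^k$. Build the index of Fact 2.3 on the images of the data points, and query it with the image of the query.

Random values are generated when first needed. Those used by the data points are stored in $K$ tries that follow the universal tree. A query reuses stored values and draws fresh ones elsewhere. The resulting joint distribution is exactly that of a complete random table.

## 4. Theoretical Analysis

We show that every lift is flat with respect to $q$, that lifting nearly preserves distances, and that flat vectors can be sampled accurately. We then derive the LSH property and the lower bounds. The proofs are in Appendix A.

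### 4.1. Distortion of the Sketch

**Lemma 4.1** (Flatness). For every probability vector $a$ and every node $v$:

1. $\tilde a(v)\le Mq(v)$.
2. At each level below $v$, the live descendants $v'$ of $v$ satisfy $\sum_{v'}q(v')\le2M\tilde a(v)$.

The next lemma is the main step. Rounding the log-mass of each prefix separately would charge one discrepancy between two vectors up to $L$ times. Rounding single increments would accumulate $L$ errors in the label. Dyadic intervals reduce both numbers to $J$.

**Lemma 4.2** (Stability). For all probability vectors $a,b$, the distributions $\tilde a,\tilde b$ on leaves satisfy
$$H(a,b)\le H(\tilde a,\tilde b)\le(1+\varepsilon)H(a,b).$$

**Corollary 4.3.** For all $x,y\in\mathbb R^n$,
$$(1-\varepsilon)\|x-y\|^2\le\|\tilde x-\tilde y\|^2\le(1+\varepsilon)\|x-y\|^2.$$

**Lemma 4.4** (Sampling). Let $f\ge0$ be a finitely supported function on leaves, with total $\mu$. Let $f(v)$ denote its sum over the subtree of $v$, and suppose $f(v)\le Cq(v)$ for every node $v$. Put $B=C(L+1)$ and
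$$Y_f=\frac1K\sum_{j=1}^K\ \sum_{\ell\text{ sampled in copy }j}\frac{f(\ell)}{q(\ell)}.$$
Then $\mathbb EY_f=\mu$ and $\operatorname{Var}Y_f\le B\mu/K$. Moreover, for every $\tau>0$,
$$\Pr\big[|Y_f-\mu|>\varepsilon\mu/2+\tau\big]\le2e^{-K\varepsilon\tau/(2B)}.$$

**Theorem 4.5** (Main theorem). Let $\varepsilon,r\in(0,1]$ and $\delta\in(0,1)$, and take
$$K=\big\lceil8M(L+1)(\varepsilon r)^{-2}\ln(2/\delta)\big\rceil.$$

1. For every $x$ given by sum-tree access, $S(x)$ is computed in expected time
$$O(KML)\le\exp\!\big(O((\log\log n)^{3/2}/\sqrt\varepsilon)\big)\cdot r^{-2}\log(2/\delta).$$
2. For every $x,y$ in the unit ball, with $s=\|x-y\|$,
$$\Pr\Big[\,\big|\|S(x)-S(y)\|^2-s^2\big|\le3\varepsilon\max(s,r)^2\Big]\ge1-\delta.$$

Nothing is assumed about how $x-y$ is spread over the coordinates. Composing $S$ with a Gaussian matrix reduces the dimension to $O(\varepsilon^{-2}\log(2/\delta))$, as in the Johnson–Lindenstrauss lemma, and multiplies the time by that dimension.

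### 4.2. The LSH Property of TreeLSH

Conditioned on the sample, (7) is E2LSH applied to the sketches. Its collision probability is therefore $\mathbb E\,P(\|S(x)-S(y)\|)$. Theorem 4.5 and the monotonicity of $P$ give the following.

**Corollary 4.6.** Let $\varepsilon<1/3$, $c>1$ and $r=R\le1$. On the unit ball, TreeLSH is $(R,cR,p_1,p_2)$-sensitive with
$$p_1=P\big(R\sqrt{1+3\varepsilon}\big)-\delta,\qquad p_2=P\big(cR\sqrt{1-3\varepsilon}\big)+\delta.$$

**Theorem 4.7.** Fix $c>1$ and $\rho_q,\rho_u\ge0$ for which (1) is strict, and let $0<R\le1$. Suppose that the data and the query lie in the unit ball and are given by sum-tree access. Then $(c,R)$-NN can be solved with expected space and expected query time
$$N^{1+\rho_u+o(1)}+mN^{1+o(1)}\qquad\text{and}\qquad N^{\rho_q+o(1)}+mN^{o(1)},$$
where $m=R^{-2}\exp(O((\log\log n)^{3/2}))$. Each data point, and the query, is accessed $O(m\log N)$ times in expectation.

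### 4.3. Lower Bounds

When evaluation uses fresh randomness, as it does with oracle samples, Definition 2.2 refers to two evaluations with the same shared seed and independent fresh randomness. This includes two evaluations on the same vector.

**Theorem 4.8.** Let $h$ be $(R,cR,p_1,p_2)$-sensitive on the unit sphere, with $cR\le1$ and $\gamma=p_1-p_2>0$. Suppose that every evaluation makes at most $T$ calls.

1. With coordinate access, $T\ge\gamma n$.
2. With sample-and-query access and $n$ a perfect square, $T\ge(\gamma\sqrt n-2)/5$.
3. With sum-tree access, $T\ge\log_2(\gamma n)$ and $T\ge\gamma/(c^2R^2+1/n)$.

For constant $\gamma$, Markov's inequality extends these bounds, up to constants, to the expected number of calls. The last bound shows that the factor $r^{-2}$ in Theorem 4.5 is necessary for $r\ge n^{-1/2}$.

## 5. Extension to Other Similarity Measures

In *correlated sampling*, two parties use shared randomness to sample from distributions $a$ and $b$, and try to agree without communicating. At total variation distance $d$, agreement probability $(1-d)/(1+d)$ is achievable (Broder, 1997; Kleinberg & Tardos, 2002; Holenstein, 2007). No better function of $d$ is achievable on all finite domains (Bavarian et al., 2020).

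On $\{0,1\}^L$, these methods take exponential time in the worst case. Autoregressive models are instead coupled one token at a time (Daliri et al., 2024), which can lose almost all agreement. For example, uniform bits and independent bits of bias $\gamma/\sqrt L$ are at distance $O(\gamma)$. Coupled bit by bit, they agree with probability at most $e^{-\gamma\sqrt L}$.

**Theorem 5.1.** For each $\eta\in(0,1)$ there is an algorithm with the following properties. It receives a shared random seed and oracle access to the sums $\alpha(u)$ of a nonzero vector $\alpha\ge0$ on $\{0,1\}^L$. It runs in expected time $\exp(O((\log L)^{3/2}/\eta))$. Its output $X_\alpha$ has distribution exactly $\alpha/\|\alpha\|_1$, and for any two inputs,
$$\Pr[X_\alpha=X_\beta]\ \ge\ \frac{\sum_i\min(\alpha_i,\beta_i)}{\sum_i\max(\alpha_i,\beta_i)}-\eta.$$

For distributions, this ratio is $(1-d)/(1+d)$. For sets stored as sorted arrays, it is the Jaccard similarity, and each oracle call is two binary searches.

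**Theorem 5.2.** Fix $p\in(0,2]$ and $\eta>0$, and let $\delta\in(0,1)$. Suppose the sum tree stores sums of $|x_i|^p$. There is a data-independent random map $S_p$, computed in expected time $\exp(O_{p,\eta}((\log\log n)^{3/2}))\log(2/\delta)$, such that all $x,y$ in the unit ball of $l_p$ satisfy
$$\Pr\Big[\,\big|\|S_p(x)-S_p(y)\|_p^p-\|x-y\|_p^p\big|\le\eta\Big]\ge1-\delta.$$

Applying the $p$-stable hash of Datar et al. (2004) to $S_p(x)$ gives LSH under $l_p$ at any fixed radius. Both theorems are proved in Appendix B.

## 6. Conclusion

Given partial sums of squares, sampling followed by projection recovers the guarantee of E2LSH on the unit ball. At fixed radius and accuracy, the cost is $n^{o(1)}$. The constants in (2) are too large for this to beat a full scan in ordinary dimensions, and we report no experiments. Whether the cost can be made polylogarithmic in $n$ remains open.

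# Appendix

## A. Proofs

### A.1. Proof of Lemma 4.1

Along a live path we have $|\Delta z_t-\theta_t|<\Delta$. By (3) and (5),
$$|Z_t+\ln A_t|\le|Z_{t^-}+\ln A_{t^-}|+\Delta.$$
Fact 2.4 gives $|Z_t+\ln A_t|\le J\Delta$. Since $-\ln A_t$ is nondecreasing in $t$, the same bound holds with $\max_{j\le t}Z_j$ in place of $Z_t$. Every live node $v_t$ therefore satisfies
$$A_t/M\le q(v_t)\le MA_t.$$
Part 1 follows from $\tilde a(v_t)\le A_t$, and is trivial for nodes that are not live.

For part 2, each half-node of level $t$ extends to at most two live nodes of level $t$. Each of these has $q\le MA_t$. The masses $A_t$ of the level-$t$ half-nodes below $v$ sum to $\tilde a(v)$. ∎

### A.2. Proof of Lemma 4.2

The lower bound follows by applying Cauchy–Schwarz to the sum over $z$ for each $i$.

For the upper bound, write $A_t,\theta_t$ for the quantities (5) of $a$, and $B_t,\theta_t'$ for those of $b$. Define
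$$F_t=\sum_{\text{nodes }v\text{ of level }t}\sqrt{\tilde a(v)\tilde b(v)},\qquad G_t=\sum_{\text{half-nodes of level }t}\sqrt{A_tB_t}.$$
By Cauchy–Schwarz,
$$1=G_0=F_0\ge G_1\ge F_1\ge\dots\ge G_L\ge F_L=1-H(\tilde a,\tilde b).$$
We bound the two kinds of decrease separately. Terms in which either mass is zero are omitted.

*Drawing a bit.* For a prefix $u$ with $a(u)b(u)>0$, put
$$\lambda(u)=1-\frac{\sqrt{a(u0)b(u0)}+\sqrt{a(u1)b(u1)}}{\sqrt{a(u)b(u)}}\ \ge0.$$
A level-$(t-1)$ node $v$ with bit string $u$ contributes $\sqrt{\tilde a(v)\tilde b(v)}\,\lambda(u)$ to $F_{t-1}-G_t$. The nodes with bit string $u$ have total masses $a(u)$ and $b(u)$. Hence, by Cauchy–Schwarz,
$$F_{t-1}-G_t\le\sum_{|u|=t-1}\sqrt{a(u)b(u)}\,\lambda(u)=\sum_{|u|=t-1}\sqrt{a(u)b(u)}-\sum_{|u|=t}\sqrt{a(u)b(u)}.$$
The right side telescopes, so
$$\sum_{t=1}^L(F_{t-1}-G_t)\le H(a,b).\tag{8}$$

*Rounding.* Since $\phi$ takes values in the unit sphere, (4) gives
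$$G_t-F_t=\frac12\sum\sqrt{A_tB_t}\,\|\phi(\theta_t)-\phi(\theta_t')\|^2\le\frac{\pi^2}{8\Delta^2}\sum\sqrt{A_tB_t}\,(\theta_t-\theta'_t)^2,\tag{9}$$
where the sums run over half-nodes of level $t$.

For positive numbers $\alpha,\beta$ we have
$$\sqrt{\alpha\beta}\,\ln^2(\beta/\alpha)\le4(\sqrt\alpha-\sqrt\beta)^2.\tag{10}$$
Indeed, the substitution $\beta/\alpha=e^{4y}$ turns (10) into $y^2\le\sinh^2y$.

Fix a half-node of level $t^-$ with $A_{t^-}B_{t^-}>0$. Over the level-$t$ half-nodes below it, the ratios $\alpha=A_t/A_{t^-}$ and $\beta=B_t/B_{t^-}$ form two probability vectors. Where both are positive, $\theta_t-\theta_t'=\ln(\beta/\alpha)$. By (10),
$$\sum\sqrt{\alpha\beta}\,(\theta_t-\theta_t')^2\le8\Big(1-\sum\sqrt{\alpha\beta}\Big).$$
Multiply by $\sqrt{A_{t^-}B_{t^-}}$ and sum over the half-nodes of level $t^-$. This bounds the last sum in (9) by $8(G_{t^-}-G_t)$. Therefore
$$G_t-F_t\le\frac{\pi^2}{\Delta^2}(G_{t^-}-G_t)=\frac{\varepsilon}{2J}\sum_{j\in(t^-,t]}(G_{j-1}-G_j).$$
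The differences $G_{j-1}-G_j$ are nonnegative, and by Fact 2.4 each appears for at most $J$ values of $t$. Thus
$$\sum_{t=1}^L(G_t-F_t)\le\frac\varepsilon2(1-G_L)\le\frac\varepsilon2H(\tilde a,\tilde b).\tag{11}$$

Adding (8) and (11) gives $H(\tilde a,\tilde b)\le H(a,b)+\frac\varepsilon2H(\tilde a,\tilde b)$. The lemma follows because $(1-\varepsilon/2)^{-1}\le1+\varepsilon$. ∎

### A.3. Proof of Corollary 4.3

For probability vectors $a,b$ and an index with $a_ib_i>0$, let
$$\kappa_i=\sum_z\sqrt{\nu_a(z\mid i)\,\nu_b(z\mid i)}\ \in[0,1].$$
Set $\kappa_i=1$ for the other indices. Lemma 4.2 states that
$$\sum_i\sqrt{a_ib_i}\,(1-\kappa_i)=H(\tilde a,\tilde b)-H(a,b)\le\varepsilon H(a,b).\tag{12}$$

Lifting preserves norms, so we may assume $x,y\neq0$. Let $a,b$ be their normalized squares. Then $\langle\tilde x,\tilde y\rangle=\sum_ix_iy_i\kappa_i$, and (12) gives
$$|\langle\tilde x,\tilde y\rangle-\langle x,y\rangle|\le\varepsilon\|x\|\|y\|H(a,b)=\varepsilon\Big(\|x\|\|y\|-\sum_i|x_iy_i|\Big)\le\frac\varepsilon2\|x-y\|^2.$$
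Expanding the two squared distances completes the proof. ∎

### A.4. Proof of Lemma 4.4

Let $Y$ be the inner sum for one copy. Then $\mathbb EY=\mu$.

Condition on the event that given leaves $\ell_1,\dots,\ell_k$, not necessarily distinct, are sampled. The union of their root paths has at most $k(L+1)$ nodes. For any leaf $\ell$, let $v$ be the deepest node of this union on the root path of $\ell$. The conditional probability that $\ell$ is sampled is $q(\ell)/q(v)$. Grouping the leaves by $v$ bounds the conditional mean of $Y$ by
$$\sum_v f(v)/q(v)\le kB.$$
Expanding $Y^k$ as a sum over $\ell_1,\dots,\ell_k$ now gives $\mathbb EY^{k+1}\le kB\,\mathbb EY^k$. Hence
$$\mathbb EY^k\le(k-1)!\,B^{k-1}\mu.$$
The case $k=2$ proves the variance bound.

For $|\lambda|\le1/(2B)$,
$$\mathbb Ee^{\lambda Y}\le1+\lambda\mu+\mu\sum_{k\ge2}\frac{|\lambda|^kB^{k-1}}{k}\le\exp(\lambda\mu+\lambda^2B\mu).$$
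Apply the exponential Markov inequality to the $K$ independent copies, with $\lambda=\pm\varepsilon/(2B)$. Each tail has probability at most
$$\exp\!\big(K\lambda^2B\mu-K|\lambda|(\varepsilon\mu/2+\tau)\big)=e^{-K\varepsilon\tau/(2B)}.\qquad∎$$

### A.5. Proof of Theorem 4.5

Apply part 2 of Lemma 4.1 at the root. Each copy has at most $1+2ML$ live sampled nodes in expectation, so the expected time is $O(KML)$. The stated bound follows from (2), since $L\le M$ and $\varepsilon^{-2}\le M$.

For part 2, let $f(\ell)=(\tilde x(\ell)-\tilde y(\ell))^2$, so that $Y_f=\|S(x)-S(y)\|^2$. We have $f\le2\tilde x^2+2\tilde y^2$ and $\|x\|,\|y\|\le1$. Lemma 4.1 therefore allows $C=4M$ in Lemma 4.4. With $\tau=\varepsilon r^2$, that lemma gives
$$|Y_f-\mu|\le\varepsilon\mu/2+\varepsilon r^2$$
with probability at least $1-\delta$. By Corollary 4.3, $|\mu-s^2|\le\varepsilon s^2$, and in particular $\mu\le2s^2$. So $|Y_f-s^2|\le2\varepsilon s^2+\varepsilon r^2$. ∎

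### A.6. Proof of Theorem 4.7

Choose a constant $\varepsilon<1/3$ so small that
$$c'=c\sqrt{\frac{(1-\varepsilon)(1-3\varepsilon)}{(1+\varepsilon)(1+3\varepsilon)}}$$
exceeds $1$ and satisfies (1). Put $R'=R\sqrt{(1+\varepsilon)(1+3\varepsilon)}$.

Apply Theorem 4.5 with $r=R$ and $\delta=1/(100N)$. With probability at least $0.99$, its estimate holds between the query and every data point. A Gaussian matrix with $k=O(\log N)$ rows preserves these $N$ squared sketch distances within $1\pm\varepsilon$, again with probability at least $0.99$.

On both events, points within $R$ of the query map to within $R'$ of its image. Points farther than $cR$ map farther than $c'R'$. Any valid $(c',R')$-NN answer in $\mathbb R^k$ is then valid for the original query. A constant number of independent copies of the index in Fact 2.3 finds such an answer with probability at least $0.9$, since answers can be checked in $\mathbb R^k$.

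Each sketch visits $O(m\log N)$ nodes in expectation. A visited node requires $O(k)$ stored numbers and $O(k)$ arithmetic operations. A trie node has at most $4N$ stored children, so a child is located in $O(\log N)$ time. The sketches thus add $O(mN\log^2N)$ space and $O(m\log^2N)$ query time to the bounds of Fact 2.3. ∎

### A.7. Proof of Theorem 4.8

For parts 1 and 3, we use a random pair $x,y$ at distance at least $cR$. Suppose that running the evaluation on $x$ and on $y$ with identical randomness gives different outputs with probability at most $\zeta$. Replacing one of two evaluations on $x$ by an evaluation on $y$ then shows $p_2\ge p_1-\zeta$, that is, $\gamma\le\zeta$.

*Part 1.* Take $x=e_i$ and $y=-e_i$ with $i$ uniform. Until coordinate $i$ is read, every answer is zero. It is therefore read with probability at most $T/n$.

*Part 3.* The vectors $e_i$ and $-e_i$ have the same partial sums. Until coordinate $i$ is read, every answer is $0$ or $1$. For fixed randomness, the calls up to that point form a binary decision tree with fewer than $2^T$ call nodes. So $i$ is read with probability at most $2^T/n$.

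For the second bound, let every entry of $x$ be $n^{-1/2}$. Obtain $y$ by changing the signs on a uniformly random set of $\lceil c^2R^2n/4\rceil$ coordinates. The partial sums again coincide. The run on $x$ reads a changed coordinate with probability at most $T(c^2R^2+1/n)$.

*Part 2.* Split the coordinates into $k=\sqrt n$ blocks of size $k$. Let $x$ have one entry $k^{-1/2}$ in each block, at independent uniform positions, and zeros elsewhere. Let $y$ be an independent copy. Since $\mathbb E\langle x,y\rangle=1/k$, we have $\Pr[\|x-y\|<1]\le2/k$. The average collision probability is thus at least $p_1$ for $(x,x)$ and at most $p_2+2/k$ for $(x,y)$.

An oracle sample reveals the nonzero position in a uniformly random block. Draw in advance the sequence $I$ of $T$ blocks to be used for samples; it is independent of $x$. Consider a *simulated* evaluation, in which every coordinate query outside these blocks is answered by zero. Its queries are independent of the contents of the other blocks. It therefore differs from the real evaluation with probability at most $T/k$.

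Fix the shared seed. Let $f_I(x)$ be the probability vector of the simulated output given $I$ and $x$, and put $\bar f(x)=\mathbb E_If_I(x)$. The simulated collision probabilities are $\mathbb E\|\bar f(x)\|^2$ for $(x,x)$ and $\|\mathbb E\bar f(x)\|^2$ for $(x,y)$.

Use the orthogonal Hoeffding decomposition with respect to the independent blocks, and denote the component for a set $E$ of blocks by a superscript. The difference of the two probabilities is $\sum_{E\ne\emptyset}\mathbb E\|\bar f^E\|^2$. The component $f_I^E$ vanishes unless $E\subseteq I$, an event of probability at most $T/k$ when $E\neq\emptyset$. By Cauchy–Schwarz,
$$\sum_{E\ne\emptyset}\mathbb E\|\bar f^E\|^2\le\frac Tk\sum_{E\neq\emptyset}\mathbb E\|f_I^E\|^2\le\frac Tk\,\mathbb E\|f_I\|^2\le\frac Tk.$$
Average over the seed and account for the four simulated evaluations. This gives $\gamma-2/k\le5T/k$. ∎

## B. Proofs of the Extensions

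Let $d_i$ be the total variation distance between $\nu_a(\cdot\mid i)$ and $\nu_b(\cdot\mid i)$, with $d_i=0$ if $a_ib_i=0$. Since $d_i\le\sqrt{2(1-\kappa_i)}$, Cauchy–Schwarz and (12) give
$$D:=\sum_i\min(a_i,b_i)\,d_i\le\sqrt{2\varepsilon}.\tag{13}$$

### B.1. Proof of Theorem 5.1

Take $\varepsilon=\eta^2/32$ and $K=\lceil64M(L+1)/\eta^2\rceil$, and let $a=\alpha/\|\alpha\|_1$. Let $\omega$ denote an outcome of the $K$ sampling experiments, and let $\mathbb P$ be its law. Give each sampled pair $(j,\ell)$ the weight $\tilde a(\ell)/(Kq(\ell))$, and let $Y(\omega)$ be the total weight. By Lemmas 4.1 and 4.4,
$$\mathbb EY=1,\qquad\mathbb E|Y-1|\le\eta/8.$$

The algorithm selects a pair by an exponential race (Moulton & Jiang, 2018). To remove the bias caused by normalization, it first takes one Metropolis step, as in particle MCMC (Andrieu et al., 2010).

1. Read $\omega$ from the shared seed.
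2. Using an independent part of the seed, draw $\ell\sim\tilde a$ by the process (5), and draw a uniform $j\le K$. Generate an outcome $\omega^*$ in which the path to $\ell$ in copy $j$ is forced open, and all other nodes are drawn as usual.
3. Keep $\omega$ with probability $\min(1,Y(\omega)/Y(\omega^*))$. Otherwise keep $\omega^*$.
4. In the kept outcome, select the pair that minimizes $E_{j,\ell}$ divided by its weight, where the $E_{j,\ell}$ are shared independent standard exponentials. Output its bit string $i$.

*Exactness.* The law of $\omega^*$ is
$$\sum_{j,\ell}\frac{\tilde a(\ell)}K\,\mathbb P(\,\cdot\mid\ell\text{ is sampled in copy }j),$$
which has density $Y$ with respect to $\mathbb P$. Let $Y'$ be an independent copy of $Y$ under $\mathbb P$. In step 3, acceptance contributes density $\mathbb E_{Y'}\min(Y,Y')$, and rejection contributes density $Y-\mathbb E_{Y'}\min(Y,Y')$. So the kept outcome also has density $Y$.

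Step 4 selects each pair with probability equal to its weight divided by $Y$. The probability of output $i$ is therefore the $\mathbb P$-expected weight of the pairs with bit string $i$, which is $a_i$. We also record that the rejection probability is
$$1-\mathbb E\min(Y,Y')=\tfrac12\mathbb E|Y-Y'|\le\eta/8.$$

*Agreement.* By symmetry and a common scaling, assume $\|\alpha\|_1=1\ge\|\beta\|_1=\lambda$, and let $b=\beta/\lambda$. On the shared outcome $\omega$, let $W$ be the weights for $a$, and let $W'$ be $\lambda$ times the weights for $b$. This rescaling does not affect the race. Both races select a given pair $e$ with $W_eW'_e>0$ with probability
$$\Big(\sum_{e'}\max\big(W_{e'}/W_e,\ W'_{e'}/W'_e\big)\Big)^{-1}\ \ge\ \frac{\min(W_e,W'_e)}{\sum_{e'}\max(W_{e'},W'_{e'})}.$$
Given $\omega$, they thus agree with probability at least $U/V$. Here $U=\sum_e\min(W_e,W_e')$ and $V=\sum_e\max(W_e,W_e')$, with the convention $0/0=0$.

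By (13), and since $\mathbb EU+\mathbb EV=1+\lambda$,
$$\mathbb EU\ge\sum_i\min(\alpha_i,\beta_i)-D,\qquad 1\le\mathbb EV\le\sum_i\max(\alpha_i,\beta_i)+D.$$
Hence $\mathbb EU/\mathbb EV$ is at least the ratio in the theorem minus $2D$, and $2D\le\eta/2$.

Lemma 4.4, with $f=\max(\tilde a,\lambda\tilde b)$, $C=2M$ and $\mu\le2$, gives $\mathbb E|V-\mathbb EV|\le\eta/4$. Since $U\le V$,
$$\mathbb E\frac UV\ \ge\ \frac{\mathbb EU}{\mathbb EV}-\frac{\mathbb E|V-\mathbb EV|}{\mathbb EV}\ \ge\ \frac{\mathbb EU}{\mathbb EV}-\frac\eta4.$$
Finally, the probability that either party rejects $\omega$ is at most $\eta/4$. The total loss is at most $\eta$.

*Time.* The unforced copies cost $O(KML)$ in expectation. In the forced copy, consider a node $v$ of the forced path. At each lower level, the expected number of live sampled nodes that leave the path at $v$ is at most $2M\tilde a(v)/q(v)\le2M^2$, by Lemma 4.1. The total expected time is
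$$O(KML+M^2L^2)=\exp\!\big(O((\log L)^{3/2}/\eta)\big).\qquad∎$$

### B.2. Proof of Theorem 5.2

Take $a_i=|x_i|^p/\|x\|_p^p$ and $\tilde x(i,z)=x_i\,\nu_a(z\mid i)^{1/p}$, and define $b$ and $\tilde y$ likewise. Define $S_p$ by (6), with $(Kq(\ell))^{1/p}$ as the denominator. This lift preserves the $l_p$ norm, so in bounding its distortion we may assume $x,y\ne0$.

For each $i$, let $\nu_i$ be $\nu_a(\cdot\mid i)$ if $|x_i|\ge|y_i|$, and $\nu_b(\cdot\mid i)$ otherwise. The vector $e(i,z)=(x_i-y_i)\nu_i(z)^{1/p}$ satisfies $\|e\|_p=\|x-y\|_p$, and
$$\|\tilde x-\tilde y-e\|_p^p=\sum_i\min(|x_i|,|y_i|)^p\sum_z\big|\nu_a(z\mid i)^{1/p}-\nu_b(z\mid i)^{1/p}\big|^p.$$

For $p\ge1$, the inner sum is at most $2d_i$. For $p<1$, the mean value theorem gives
$$|\sigma^{1/p}-\tau^{1/p}|^p\le p^{-p}\max(\sigma,\tau)^{1-p}|\sigma-\tau|^p\qquad(\sigma,\tau\ge0),$$
and Hölder's inequality bounds the inner sum by $2p^{-p}d_i^p\le3d_i^p$.

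In the unit ball, $\min(|x_i|,|y_i|)^p\le\min(a_i,b_i)$. By (13) and concavity,
$$\|\tilde x-\tilde y-e\|_p^p\le3(2\varepsilon)^{\min(1,p)/2}.$$
Apply the triangle inequality, to $\|\cdot\|_p$ if $p\ge1$ and to $\|\cdot\|_p^p$ if $p<1$. Since all the norms involved are bounded, there is a constant $\varepsilon=\varepsilon(p,\eta)\le\eta/8$ for which
$$\big|\|\tilde x-\tilde y\|_p^p-\|x-y\|_p^p\big|\le\eta/2.$$

Finally, let $f=|\tilde x-\tilde y|^p\le2|\tilde x|^p+2|\tilde y|^p$. Lemma 4.4 applies with $C=4M$, $\mu\le4$ and $\tau=\eta/4$. With $K=O_{p,\eta}(ML\log(2/\delta))$, the sampling error is at most $\eta/2$ with probability at least $1-\delta$. The expected time is $O(KML)$, as in Appendix A.5. ∎
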